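\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf A Short Proof of Affine Optimality for the Infinite-horizon Risk-constrained Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator that performs well on average can respond poorly to rare and large disturbances. Zhao, You and Ba\c{s}ar guard against this by constraining the average predictive variance of the state penalty, and show that the resulting Linear Quadratic Regulator (LQR) problem is solved by a stabilizing affine policy $u(x,\lambda^*)=-K(\lambda^*)x+l(\lambda^*)$. This paper gives a short proof of their theorem, valid against all history-dependent and randomized policies. A telescoping sum first shows that the Lagrangian grows quadratically away from the affine policy. This inequality then forces every minimizing sequence of the constrained problem to converge to that policy. Neither dynamic programming nor continuity of the Riccati solution in the multiplier is needed. The only control-theoretic result that we quote is the textbook one that defines $K(\lambda)$.
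\end{abstract}

\section{Introduction}
The LQR minimizes an expected quadratic cost and is indifferent to the fluctuations of that cost~\cite{anderson}. To limit them, Tsiamis \emph{et al.}~\cite{tsiamis20} constrained the predictive variance of the state penalty over a finite horizon. Zhao, You and Ba\c{s}ar~\cite{zhao21} carried this formulation to the average-cost setting. Their main result~\cite[Theorem 2]{zhao21} is that an explicit stationary affine policy is optimal under Slater's condition. Policy gradient methods for the problem were later studied in~\cite{zhao23}.

The proof in~\cite{zhao21} has two stages. The first takes five backward recursions from~\cite{tsiamis20}, passes to the limit in the horizon, derives an average-cost optimality equation, and verifies optimality against policies with $\sup_t\E\|x_t\|^2<\infty$. The second varies the multiplier $\lambda$. It needs the risk of $u(x,\lambda)$ to be continuous in $\lambda$, which rests on continuity of the Riccati solution and of the steady-state moments. It then obtains feasibility for some $\lambda$ by contradiction, deduces complementary slackness, and applies weak duality. The same continuity route is taken in~\cite{tsiamis20,tsiamis21} and, for linear policies with $Q\succ0$ and nondegenerate noise, in~\cite{talebi}. Another route to quadratic constraints is semidefinite programming over moments~\cite{kamgarpour,gramlich}. Its average-cost version in~\cite{gramlich} considers time-invariant policies and a positive definite noise covariance.

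This work derives the theorem from one inequality. We compare an arbitrary policy with the affine one \emph{under the same noise}. The difference of the two trajectories obeys a noise-free system, so the first-order change of the Lagrangian telescopes and a squared distance remains. Keeping this distance, rather than discarding it, shows that all nearly optimal feasible policies are close to one affine policy. That policy is therefore feasible and optimal. The recursions, their limits, the optimality equation and the continuity in $\lambda$ all drop out. The argument also removes the boundedness restriction on competing policies, and shows that the optimal trajectory is unique in the time-average sense.

The tools are classical. The telescoping is the sufficiency argument of the maximum principle~\cite{mangasarian}, which has ergodic versions in~\cite{cohen,orrieri}. The multiplier comes from the usual separation argument~\cite[Ch.~8]{luenberger}, which we write out for one constraint. Recovering a primal solution from a unique minimizer of the Lagrangian is a standard idea~\cite[Sec.~28]{rockafellar}, and multipliers have long been used for LQR with quadratic constraints~\cite{yakubovich,lim}. Our contribution is to observe that these tools apply directly to the average-cost problem, where they give a shorter complete proof.

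Section~\ref{sec:prob} states the problem and Section~\ref{sec:opt} contains the proof. Section~\ref{sec:ex}, which the proof does not use, shows that two conventions left implicit in~\cite{zhao21} cannot be dropped. The subgradient algorithm of~\cite{zhao21} is a separate matter and is not revisited.

\section{Problem Formulation}\label{sec:prob}
Consider the fully observed system
\begin{equation}\label{equ:sys}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$, on a probability space with a filtration $\{\F_t\}$. The initial state is $\F_0$-measurable and square integrable. A \emph{policy} is any adapted sequence $u=\{u_t\}$.

\begin{assum}\label{as:sys}
The weights satisfy $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ observable.
\end{assum}

\begin{assum}\label{as:noise}
Each $w_t$ is $\F_{t+1}$-measurable, has a finite fourth moment and covariance $W\succeq 0$, and satisfies $\E[w_t|\F_t]=\bar w$.
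\end{assum}

Both assumptions are in force throughout. The setting includes i.i.d.\ noise with every history-dependent randomized policy: let $\F_t$ be generated by $x_0,w_0,\dots,w_{t-1}$ and the controller's independent random seeds up to time $t$.

Put $\delta=w_0-\bar w$ and $M_3=\E[\delta\delta^\top Q\delta]$, and define the stage cost and the stage risk by
\begin{align*}
c(x,u)&=x^\top Qx+u^\top Ru,\\
r(x)&=4x^\top QWQx+4x^\top QM_3 .
\end{align*}
For a random sequence $\{a_t\}$, write
$$\langle a_t\rangle=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}a_t .$$
The risk-constrained LQR of~\cite[Theorem 2]{zhao21} is
\begin{equation}\label{prob}
\begin{aligned}
\text{minimize}\quad &J(u):=\langle c(x_t,u_t)\rangle\\
\text{subject to}\quad &(\ref{equ:sys})\ \text{and}\ J_c(u):=\langle r(x_t)\rangle\le\bar\rho .
\end{aligned}
\end{equation}
We denote its optimal value by $J^*$.

The meaning of the constraint is as follows~\cite{tsiamis20}. With $m_4=\operatorname{Var}(\delta^\top Q\delta)$, expanding the square gives, for $y\in\mathbb{R}^n$,
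\begin{align*}
\operatorname{Var}\big((y+\delta)^\top Q(y+\delta)\big)&=r(y)+m_4,\\
\E\, r(y+\delta)&=r(y)+4\tr\{(WQ)^2\}.
\end{align*}
For i.i.d.\ noise, take $y=Ax_t+Bu_t+\bar w$. The constraint then says that the average predictive variance of $x_t^\top Qx_t$ is at most $\rho=\bar\rho+m_4-4\tr\{(WQ)^2\}$. The first identity also gives $r\ge -m_4$, so $J_c$ is defined for every policy.

\section{Optimality of the Affine Controller}\label{sec:opt}
We first record two elementary properties of (\ref{prob}) and recall the controller. We then prove the inequality and deduce the theorem.

\subsection{Convexity of (\ref{prob}) and the Affine Policy}
Let $\U=\{u: J(u)<\infty\}$. For $u\in\U$, each $u_t$ is square integrable since $R\succ0$, and hence so is each $x_t$. The state is affine in $u$, the functions $c$ and $r$ are convex, and $\limsup$ is subadditive. Thus $\U$, $J$ and $J_c$ are convex.

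For $u,u'\in\U$ with states $x_t,x_t'$, define
$$d(u,u')^2=\langle c(x_t-x_t',u_t-u_t')\rangle\le 2J(u)+2J(u').$$
Both $c$ and $r$ are polynomials of degree at most two in the vector $(Q^{1/2}x,R^{1/2}u)$, whose squared norm is $c$. Such a polynomial $\phi$ satisfies $|\phi(a)-\phi(b)|\le C_0\|a-b\|(1+\|a\|+\|b\|)$ for a constant $C_0$. Hence $J_c$ is finite on $\U$, and the Cauchy--Schwarz inequality gives a constant $C_1$ with
\begin{multline}\label{equ:cont}
|J(u)-J(u')|+|J_c(u)-J_c(u')|\\
\le C_1\, d(u,u')\sqrt{1+J(u)+J(u')} .
\end{multline}

For $\lambda\ge0$, let $Q_\lambda=Q+4\lambda QWQ$ and $S=2QM_3$. The pair $(A,Q_\lambda^{1/2})$ is observable because $Q_\lambda\succeq Q$. We use the following textbook fact~\cite{anderson}. For such a pair, with $(A,B)$ stabilizable and $R\succ0$, the Riccati equation
\begin{equation}\label{equ:ric}
\begin{aligned}
P&=Q_\lambda+A^\top P(A-BK),\\
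K&=(R+B^\top PB)^{-1}B^\top PA
\end{aligned}
\end{equation}
has a unique solution $P\succeq0$, and $A-BK$ has spectral radius less than one. In particular, $g$ and $l$ are uniquely defined by
\begin{equation}\label{equ:gl}
\begin{aligned}
g&=(A-BK)^\top(2P\bar w+g)+2\lambda S,\\
l&=-\tfrac12(R+B^\top PB)^{-1}B^\top(2P\bar w+g).
\end{aligned}
\end{equation}
The controller of~\cite{zhao21} is\footnote{We correct two misprints in~\cite{zhao21}: its formula for $K$ has an extra minus sign, and it sometimes writes $\rho$ for $\bar\rho$.}
$$u(x,\lambda)=-K(\lambda)x+l(\lambda).$$
Let $x_t^\lambda$ and $u_t^\lambda$ be the states and inputs that it generates. The mean and covariance of $x_t^\lambda$ obey
\begin{align*}
\bar x_{t+1}&=(A-BK)\bar x_t+Bl+\bar w,\\
\Sigma_{t+1}&=(A-BK)\Sigma_t(A-BK)^\top+W,
\end{align*}
so they converge. Thus $u^\lambda\in\U$, and the averages defining $J(u^\lambda)$ and $J_c(u^\lambda)$ are true limits.

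\subsection{Optimality Inequality for the Lagrangian}
Let $G(u)=J_c(u)-\bar\rho$ and $L(u,\lambda)=J(u)+\lambda G(u)$.

\begin{lemma}\label{lem}
For every $\lambda\ge0$ and $u\in\U$,
$$L(u,\lambda)\ge L(u^\lambda,\lambda)+d(u,u^\lambda)^2 .$$
\end{lemma}

\begin{proof}
The differences $\xi_t=x_t-x_t^\lambda$ and $v_t=u_t-u_t^\lambda$ satisfy
$$\xi_{t+1}=A\xi_t+Bv_t,\qquad \xi_0=0 .$$
Put $p_t=2Px_t^\lambda+g$ and
$$q_t=\E[p_{t+1}|\F_t]=2P(Ax_t^\lambda+Bu_t^\lambda)+2P\bar w+g .$$
Then
\begin{equation}\label{equ:adj}
B^\top q_t=-2Ru_t^\lambda,\qquad A^\top q_t=p_t-2Q_\lambda x_t^\lambda-2\lambda S .
\end{equation}
The first identity is $u_t^\lambda=-Kx_t^\lambda+l$ multiplied by $2(R+B^\top PB)$. For the second, (\ref{equ:ric}) matches the coefficients of $x_t^\lambda$, and (\ref{equ:gl}) matches the constants because $2A^\top PBl=-K^\top B^\top(2P\bar w+g)$.

By (\ref{equ:adj}), the quadratic
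$$f=c+\lambda r=x^\top Q_\lambda x+2\lambda S^\top x+u^\top Ru$$
has gradient $(p_t-A^\top q_t,\,-B^\top q_t)$ at $(x_t^\lambda,u_t^\lambda)$. Expanding it there and using $Q_\lambda\succeq Q$ yields
$$f(x_t,u_t)\ge f(x_t^\lambda,u_t^\lambda)+c(\xi_t,v_t)+p_t^\top\xi_t-q_t^\top\xi_{t+1}.$$
Since $\xi_{t+1}$ is $\F_t$-measurable, $\E\, q_t^\top\xi_{t+1}=\E\, p_{t+1}^\top\xi_{t+1}$. The last two terms therefore telescope in expectation:
\begin{multline}\label{equ:sum}
\E\sum_{t=0}^{T-1}f(x_t,u_t)\ge\E\sum_{t=0}^{T-1}f(x_t^\lambda,u_t^\lambda)\\
+\E\sum_{t=0}^{T-1}c(\xi_t,v_t)-\E\, p_T^\top\xi_T .
\end{multline}

The sum $\sum_{t=T}^{T+n-1}c(\xi_t,v_t)$ is a fixed quadratic form in $(\xi_T,v_T,\dots,v_{T+n-1})$. It is positive definite: if it vanishes, then these $v_t$ vanish, and $\xi_T=0$ by observability. Hence, for a constant $C_2$,
$$\E\|\xi_T\|^2\le C_2\,\E\sum_{t=0}^{T+n-1}c(\xi_t,v_t)=O(T),$$
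because $d(u,u^\lambda)<\infty$. As $\E\|p_T\|^2$ is bounded, we obtain $\E\,p_T^\top\xi_T=O(\sqrt T)$.

Divide (\ref{equ:sum}) by $T$ and take the $\limsup$. The left side gives at most $J(u)+\lambda J_c(u)$. On the right, the first average converges to $J(u^\lambda)+\lambda J_c(u^\lambda)$, the second has $\limsup$ equal to $d(u,u^\lambda)^2$, and the last term tends to zero.
\end{proof}

\subsection{Optimality for (\ref{prob})}
As in~\cite{zhao21}, let
$$\lambda^*=\inf\{\lambda\ge0: J_c(u^\lambda)\le\bar\rho\}.$$

\begin{theo}\label{theo}
If some $\tilde u\in\U$ satisfies $J_c(\tilde u)<\bar\rho$ (Slater's condition), then $\lambda^*$ is finite and the stabilizing policy
$$u(x,\lambda^*)=-K(\lambda^*)x+l(\lambda^*)$$
is feasible and optimal for (\ref{prob}) among all policies. Moreover, $\min_{u\in\U}L(u,\lambda^*)=J^*$, and every feasible $u\in\U$ satisfies $d(u,u^{\lambda^*})^2\le J(u)-J^*$.
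\end{theo}

\begin{proof}
Since $0\le J^*\le J(\tilde u)<\infty$, we need only consider policies in $\U$.

(a) \emph{There is a smallest $\mu\ge0$ such that}
\begin{equation}\label{equ:mu}
L(u,\mu)\ge J^*\quad\text{for all }u\in\U .
\end{equation}
For $G(u)\ne0$, put $s(u)=(J^*-J(u))/G(u)$. The inequality in (\ref{equ:mu}) means $\mu\ge s(u)$ if $G(u)>0$, means $\mu\le s(u)$ if $G(u)<0$, and is automatic if $G(u)=0$.

Let $G(u')<0$, so that $s(u')\ge0$. If $G(u)>0$, choose $\theta\in(0,1)$ with $\theta G(u)+(1-\theta)G(u')=0$. By convexity, $\theta u+(1-\theta)u'$ is feasible, and
$$0\ge J^*-\theta J(u)-(1-\theta)J(u')=\theta G(u)\big(s(u)-s(u')\big).$$
Hence $\mu=\sup\big(\{0\}\cup\{s(u):G(u)>0\}\big)$ is at most $s(u')$ for every such $u'$. Taking $u'=\tilde u$ shows that it is finite, so it is the required number.

(b) \emph{The policy $u^\mu$ is optimal.} For every feasible $u$, Lemma~\ref{lem} and (\ref{equ:mu}) give
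\begin{equation}\label{equ:chain}
\begin{aligned}
J(u)\ge L(u,\mu)&\ge L(u^\mu,\mu)+d(u,u^\mu)^2\\
&\ge J^*+d(u,u^\mu)^2 .
\end{aligned}
\end{equation}
Take feasible policies $u^{(k)}$ with $J(u^{(k)})\to J^*$. Then $d(u^{(k)},u^\mu)\to0$, so (\ref{equ:cont}) yields $J_c(u^\mu)\le\bar\rho$ and $J(u^\mu)=J^*$. Setting $u=u^\mu$ in (\ref{equ:chain}) gives $L(u^\mu,\mu)=J^*$. Thus all the claims hold with $\mu$ in place of $\lambda^*$.

(c) \emph{We have $\mu=\lambda^*$.} If $0\le\lambda\le\mu$ and $u^\lambda$ is feasible, then for all $u\in\U$,
$$L(u,\lambda)\ge L(u^\lambda,\lambda)\ge L(u^\lambda,\mu)\ge J^* .$$
So $\lambda=\mu$ by minimality. As $u^\mu$ is feasible, $\lambda^*=\mu$.
\end{proof}

\begin{remark}\label{rem:finite}
Slater's condition was used only to make $J^*$ and $\mu$ finite. The conclusions therefore hold whenever $\lambda^*$ is finite, that is, whenever the controller is defined. Indeed, some $u^\lambda$ is then feasible. Either $G(u^\lambda)<0$, which is Slater's condition, or $G(u^\lambda)=0$, in which case Lemma~\ref{lem} gives $L(\cdot,\lambda)\ge J(u^\lambda)\ge J^*$ and so $\mu\le\lambda$.
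\end{remark}

\begin{remark}
Since $L=\infty$ outside $\U$, Lemma~\ref{lem} also shows that $u^\lambda$ minimizes $L(\cdot,\lambda)$ among all policies, as asserted in~\cite[Theorem 1]{zhao21}. The minimum value was not needed above, but it is easily found. Let $V(x)=x^\top Px+g^\top x$. The identities (\ref{equ:adj}) hold for any value of the state, and show that
$$f(x,u(x,\lambda))+V(Ax+Bu(x,\lambda)+\bar w)+\tr\{PW\}-V(x)$$
has zero gradient in $x$. Evaluating it at $x=0$ and averaging it along $x_t^\lambda$ gives
\begin{multline*}
L(u^\lambda,\lambda)=\tr\{P(W+\bar w\bar w^\top)\}+g^\top\bar w\\
-l^\top(R+B^\top PB)\,l-\lambda\bar\rho .
\end{multline*}
This is $h(\lambda)$ of~\cite{zhao21}, with the term in $l$ corrected.
\end{remark}

\section{Examples}\label{sec:ex}
The proof in~\cite{zhao21} uses both $J(\tilde u)<\infty$ and $\E[w_t|\F_t]=\bar w$, although the text asks only for a strictly feasible policy and uncorrelated noise. The following examples show that the theorem fails without either convention. In both, $x_0=0$.

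\subsection{A Strictly Feasible Policy of Infinite Cost}
Let $x_t=(a_t,b_t)$ with $a_{t+1}=u_t+\epsilon_t$ and $b_{t+1}=a_t$, where the $\epsilon_t$ are independent uniform signs. Take $x^\top Qx=(a-2b)^2$ and $R=1$. Both assumptions hold, and $r(x)=4(a-2b)^2$. The policy $u_t=2a_t$ has $J_c=4$ and $J=\infty$. On the other hand,
$$(a_{t+1}-2a_t)^2=(2a_{t+1}-a_t)^2-3(a_{t+1}^2-a_t^2)$$
and $\E(2a_{t+1}-a_t)^2\ge4$. Every policy with bounded second moments, and in particular every $u^\lambda$, therefore has $J_c\ge16$. For $\bar\rho=10$, a strictly feasible policy exists, but the set defining $\lambda^*$ is empty.

\subsection{Uncorrelated but Predictable Noise}
Let $A=0$, $B=Q=R=1$ and $w_t=\cos(2^t\varphi)$, with $\varphi$ uniform on $[0,2\pi]$. The $w_t$ are uncorrelated, identically distributed and symmetric. Hence $u^\lambda=0$ for all $\lambda$, with $J=1/2$ and $J_c=1$. For $t\ge1$, however, $w_t=2w_{t-1}^2-1$ is known from the history. The policy $u_t=-w_t/2$ achieves $J=J_c=1/4$, so no $u^\lambda$ is optimal.

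\section{Conclusion}
We have proved the optimality theorem of~\cite{zhao21} from convexity and one quadratic growth inequality. The proof covers all policies, allows singular $Q$ and $W$, and does not require any knowledge of how the Riccati solution varies with the multiplier.

\end{document}
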